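# A CRITICAL DIMENSION FOR FUZZY k-MEANS, AND THE MERGING OF SUPERFLUOUS CLUSTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fuzzy $k$-means with exponent $m>1$ is studied in a fixed dimension $d>p=2m/(m-1)$. The results hold for populations and, with high probability, for samples of size $n$ when $k\le c(n/\log n)^{1/m}$.

For a bounded density with compact support, the prototypes of every fixed point lie on a bounded number of Lipschitz graphs of dimension less than $p$, hence at most three when $m=2$.

For a mixture of $K$ sufficiently separated spherical clusters with bounded densities and finite moments, every optimal solution with $k\ge K$ has exactly $K$ distinct prototypes. Superfluous clusters are exact copies, with fuzzy silhouette zero. The threshold is sharp: for $d<p$, the optimal prototypes of a population with a density are all distinct.

## 1° Introduction

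A partitioning algorithm normally delivers as many clusters as it is asked for, whether or not the data contain them. Silhouettes [1] help to detect this afterwards, and Trauwaert, Rousseeuw and Kaufman [2] adapted them to fuzzy memberships. In the basic example of [2], however, the two halves of a wrongly divided cluster still have average hard silhouette widths of 0.50 and 0.63. One would prefer a method that does not make such a cut at all. It will be shown that ordinary fuzzy $k$-means [3] can behave in this way, provided the dimension exceeds
$$p=\frac{2m}{m-1},$$
where $m$ is the exponent of the memberships.

Coinciding fuzzy clusters have mostly been treated as a defect. Yu, Cheng and Huang [4] found the eigenvalue condition under which the completely fuzzy solution, with all prototypes at the mean, is locally stable. Collapse in high dimensions was examined in [5], a fitted formula for its onset was given in [6], and a kernel version is studied in [7]. A local condition does not identify the optimum, nor does it say what happens within each of several clusters. For entropy-regularized clustering, the splitting of coincident prototypes at critical temperatures goes back to [8].

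After some preparation (Sections 2 and 3), three global results are proved.

a) For a bounded density with compact support and $d>p$, the prototypes of every fixed point are confined to boundedly many graphs of dimension below $p$ (Section 4). Optimal hard $k$-means prototypes, by contrast, spread over all $d$ dimensions [9, Theorem 7.5].

b) For a single cluster with a bounded density and finite moments, one inequality decides whether complete fuzziness is optimal for every $k$. It holds for spherical clusters when $d>p$, and there is then no other fixed point. It also holds for all isotropic log-concave clusters in sufficiently high dimension (Section 5).

c) For $K$ sufficiently separated clusters of either kind, every optimum with $k\ge K$ has exactly $K$ distinct prototypes. For spherical clusters, the same is true of the limit points of the usual iteration, when it starts near the clusters with a fixed share of the prototypes at each (Section 6).

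Results a) and c) also hold, with high probability, in samples with $k\le c(n/\log n)^{1/m}$.

## 2° Recalling fuzzy k-means and fuzzy silhouettes

Let $Q$ be a probability measure on $\mathbb R^d$ with finite second moment. It is either a population $P$ or the empirical measure of $n$ independent objects drawn from $P$. Fuzzy $k$-means minimizes
$$J=\int\sum_{t=1}^k u(t,x)^m\,|x-v_t|^2\,dQ(x)$$
over prototypes $v_t$ and nonnegative memberships $u(t,x)$ summing to one over $t$.

Put $\gamma=2/(m-1)$, so that $p=\gamma+2=m\gamma$. Let $\mu=k^{-1}\sum_t\delta_{v_t}$ and
$$V_\mu(x)=\int|x-v|^{-\gamma}d\mu(v).$$
The best memberships are $u(t,x)=|x-v_t|^{-\gamma}/(kV_\mu(x))$. An object lying on one or more prototypes is shared equally among them. With these memberships $J=k^{1-m}F(\mu)$, where
$$F(\mu)=\int V_\mu^{1-m}\,dQ. \tag{1}$$
We shall often use the convexity inequality
$$V^{1-m}\ge V_0^{1-m}-(m-1)V_0^{-m}(V-V_0). \tag{2}$$

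Write $W=V_\mu^{-m}$ and $\omega_v(x)=W(x)|x-v|^{-p}$, with $\omega_v(v)=0$. For $x\ne v_t$ one has $\omega_{v_t}(x)=k^mu(t,x)^m\le k^m$. With $e=(x-v)/|x-v|$, define
$$G(v)=\int\omega_v(x)(x-v)\,dQ,\qquad H(v)=\int\omega_v(x)\,(p\,ee^T-I)\,dQ. \tag{3}$$
The integrand of $H$ is the derivative in $v$ of the integrand of $G$, with $W$ held fixed. The definitions of $V_\mu,F,G,H$ will also be used for general measures $\mu$ of mass at most one.

The usual iteration replaces each $v_t$ by the mean of the data under the weight $u(t,x)^m$. Its *fixed points* are the configurations with $G(v_t)=0$ for all $t$. One step lowers $J$ by at least $\sum_t|\int u(t,x)^m(x-v_t)\,dQ|^2$, which is continuous in the prototypes. Hence optimal solutions, and all limit points of the iteration, are fixed points.

Following [2], let $u^\circ(i)$ and $u^{\circ\circ}(i)$ be the two largest memberships of object $i$, and put
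$$a(i)=1-u^\circ(i),\qquad b(i)=1-u^{\circ\circ}(i),\qquad s(i)=1-a(i)/b(i).$$
If the prototype nearest to $i$ is repeated, then $i$ lies on the 45° line of the $(a,b)$-plot and $s(i)=0$.

Below, $B(v,\rho)$ is a closed ball, and $c,C$ are positive constants that do not depend on $k$ or $n$ unless stated otherwise.

## 3° Comparing neighbouring prototypes

In this section $d>p$. Suppose that, for a set $\Omega$ and numbers $A\ge1$ and $0<\varepsilon\le1$,
$$Q(\Omega\cap B(v,\rho))\le A\rho^d+\varepsilon k^{-m}\quad\text{for all }v,\rho. \tag{4}$$
This is true for $Q=P$ if $P$ has a bounded density within distance 2 of $\Omega$.

For samples we use the relative deviation inequality of Vapnik and Chervonenkis [10, Theorem 5.1]. It shows that, with probability tending to one, $Q(B)\le2P(B)+C_d(\log n)/n$ for all balls $B$. So (4) holds simultaneously for all
$$k\le c\,(n/\log n)^{1/m}, \tag{5}$$
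where $c=(\varepsilon/C_d)^{1/m}$.

**Lemma 1.** *Assume (4).*

*a) If $B(v,1)\subset\Omega$ and $\delta\le1$, then*
$$\int_{B(v,\delta)}\min(k^m,|x-v|^{-p})\,dQ\le C\delta^{d-p}+\varepsilon .$$

*b) Let $\nu$ be the part of $\mu$ formed by some of the prototypes, and $|\nu|$ its mass. For $T>0$ and $0<\delta\le\infty$,*
$$Q\Big\{x\in\Omega:\int_{|x-v|<\delta}|x-v|^{-\gamma}d\nu(v)\ge T\Big\}\le \frac{C|\nu|\min(1,\delta)^{d-\gamma}}{T}+\varepsilon .$$

*Proof.* Integration over level sets bounds the left side of a) by
$$\int_0^{k^m}\big(A\min(\delta,\tau^{-1/p})^d+\varepsilon k^{-m}\big)d\tau ,$$
which gives a).

For b), truncate the kernel at height $kT$. This does not change the set in question, because every prototype has mass $1/k$. The same computation bounds the integral over $\Omega$ of each truncated kernel by $C\min(1,\delta)^{d-\gamma}+\varepsilon T$. Now apply Markov's inequality. ∎

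Given $R,\theta>0$, call a prototype $v$ *anchored* if $B(v,1)\subset\Omega$ and $\mu(B(v,R))\ge\theta$. Then $V_\mu(x)\ge\theta(|x-v|+R)^{-\gamma}$, so that
$$\omega_v(x)\le\min\big(k^m,\ \theta^{-m}(1+R/|x-v|)^p\big).$$
By Lemma 1a),
$$\int\omega_v\,dQ\le C,\qquad\int_{B(v,\delta)}\omega_v\,dQ\le C(\delta^{d-p}+\varepsilon)\quad(\delta\le1). \tag{6}$$

**Lemma 2.** *Assume (4). At a fixed point, any two anchored prototypes with $h=|v-v'|\le1/4$ satisfy*
$$|H(v)(v'-v)|\le Ch\,\big(h^{1/2}+h^{(d-p)/2}+\varepsilon\big).$$

*Proof.* Since $G(v)=G(v')=0$, it suffices to bound the integrand of $G(v')-G(v)-H(v)(v'-v)$. There are three regions.

- For $|x-v|>\sqrt h$, Taylor's formula gives the bound $CW|x-v|^{-p-1}h^2\le Ch^{3/2}\omega_v$.
- For $2h\le|x-v|\le\sqrt h$, the mean value theorem gives $Ch\,\omega_v$.
- For $|x-v|<2h$, each of the three terms is at most $Ch(\omega_v+\omega_{v'})$.

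Integrate, using (6) and $B(v,\sqrt h)\subset B(v',2\sqrt h)$. ∎

## 4° Confining the prototypes to few dimensions

Let $r$ be the largest integer strictly below $p$. For the customary choice $m=2$ we have $r=3$.

**Theorem 1.** *Let $d>p$. Let $\Lambda$ be compact with $P(\Lambda)>0$, and let $P$ have a bounded density on a neighbourhood of $\Lambda$. There are constants $c,C$, depending only on $P,\Lambda,m$, such that the following holds for $Q=P$ and every $k$. With probability tending to one, it also holds for a sample and all $k$ satisfying (5).*

*At every fixed point with at least half of its prototypes in $\Lambda$, the prototypes in $\Lambda$ lie on at most $C$ graphs of 1-Lipschitz maps defined on subsets of $r$-dimensional subspaces. In particular, for every $\rho\le1$ they can be covered by $C\rho^{-r}$ balls of radius $\rho$.*

If $P$ has a bounded density with compact support, take for $\Lambda$ the convex hull of the support. The statement then covers all prototypes of all fixed points. Dimension bounds obtained from second derivatives of potentials occur, for pairwise interaction energies, in [11].

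*Proof.* Rescale so that the density is bounded within distance 3 of $\Lambda$, and let $\Omega$ be the closed 1-neighbourhood of $\Lambda$. We may assume that $Q(\Lambda)\ge P(\Lambda)/2$ and that (4) holds with a small $\varepsilon$, to be chosen. All prototypes in $\Lambda$ are anchored, with $\theta=1/2$ and $R=\operatorname{diam}\Lambda$.

For such a prototype $v$ put $S=\int\omega_v\,ee^T dQ$, so that $H(v)=pS-(\operatorname{tr}S)I$. We first bound $S$ from below. Let $y$ be a unit vector.

By Lemma 1b), the part of $\Lambda$ where $V_\mu\ge T$ has mass at most $C/T+\varepsilon$. The part where $|\langle x-v,y\rangle|\le\delta$ is covered by $C\delta^{1-d}$ balls of radius $\delta$, so it has mass at most $C\delta+C\delta^{1-d}\varepsilon$. Choose $T$ and $\delta$, and then $\varepsilon$, so that the rest of $\Lambda$ has mass at least $P(\Lambda)/4$. On that rest,
$$\omega_v\langle e,y\rangle^2\ge T^{-m}R^{-p-2}\delta^2 .$$
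Hence the eigenvalues of $S$ satisfy $\lambda_1\ge\dots\ge\lambda_d\ge c_1$ for a constant $c_1>0$.

Since $p\le r+1\le d$,
$$\operatorname{tr}S\ge(r+1)\lambda_{r+1}+(d-r-1)c_1\ge p\lambda_{r+1}+(d-p)c_1 .$$
Let $\Pi_v$ be the projection on the last $d-r$ eigenvectors of $S$. On its range, all eigenvalues of $H(v)$ are at most $-(d-p)c_1$. By Lemma 2, if $\varepsilon$ and $h_0$ are small enough, every prototype $v'\in\Lambda$ with $|v'-v|\le h_0$ satisfies
$$|\Pi_v(v'-v)|\le|v'-v|/4 .$$

Divide $\Lambda$ into finitely many cells of diameter at most $h_0$. Fix a finite $1/4$-net, in operator norm, of the orthogonal projections of rank $d-r$. Classify each prototype $v$ by its cell and by an element $\Pi$ of the net nearest to $\Pi_v$. The number of classes is bounded, and within a class $|\Pi(v'-v)|\le|v'-v|/2$. Each class is therefore a 1-Lipschitz graph over a bounded subset of the $r$-dimensional kernel of $\Pi$. ∎

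**The exponent $r$ cannot be lowered when $d>r+p$.** Write $x=(x',x'')\in\mathbb R^r\times\mathbb R^{d-r}$. Let $w$ be the measure with density $|x''|^{p-d}$ on the shell $2\le|x|\le3$, which is finite because $p>r$. Put $U(v)=\int|x-v|^{-\gamma}dw(x)$.

On each sphere $|x|=\rho$, the cosine $\tau$ between $x$ and a fixed direction of $\mathbb R^r$ has, under $w$, a density proportional to $(1-\tau^2)^{(\gamma-1)/2}$. This is the weight of the Gegenbauer polynomials, whose generating function is $(1-2\tau z+z^2)^{-\gamma/2}$. By their orthogonality, for $v\in\mathbb R^r$ with $|v|\ne\rho$, the weighted mean of $|x-v|^{-\gamma}$ over the sphere is $\max(\rho,|v|)^{-\gamma}$.

Moreover $U(v',\cdot)$ is radial, and it is strictly superharmonic because $d-r>p$. So $U$ attains its maximum exactly on the disc $Z=\{v''=0,\ |v'|\le2\}$.

Let $\mu^*$ be uniform on the unit disc of $\mathbb R^r$, and let $P$ be proportional to $V_{\mu^*}^m\,w$. By (2) with $V_0=V_{\mu^*}$, the measure $\mu^*$ minimizes $F$ among probability measures. Any other minimizer $\mu$ is carried by $Z$ and satisfies $V_\mu=V_{\mu^*}$ almost everywhere on the shell.

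By analyticity the two potentials then agree where $|x''|=1$. Thus $(\mu-\mu^*)*(1+|\cdot|^2)^{-\gamma/2}=0$ on $\mathbb R^r$. This kernel is a mixture of Gaussians, hence strictly positive definite, and so $\mu=\mu^*$.

Optimal prototypes lie in $B(0,3)$. For probability measures on this ball, weak convergence implies local $L^1$ convergence of the potentials, and the integrand of (1) is bounded. Since $P$ has a density, $F$ is weakly continuous there. The optimal configurations therefore converge to $\mu^*$ as $k\to\infty$.

Theorem 1 applies, with $\Lambda$ the union of $B(0,3/2)$ and a small ball in the shell away from $\mathbb R^r$. For each $\rho\le 1$ and all large $k$, covering the prototypes in $\Lambda$ requires at least $c\rho^{-r}$ balls.

## 5° A single natural cluster

Call the law $P$ of a random vector $X$ *regular* if it has mean zero, a bounded density and moments of all orders. Put
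$$\Phi(v)=E\,\frac{|X|^p}{|X-v|^\gamma},\qquad\text{so that }\Phi(0)=E|X|^2 .$$
Call a regular $P$ *indivisible* if

- $\Phi(v)<\Phi(0)$ for all $v\neq0$, and
- all eigenvalues of $E[XX^T/|X|^2]$ are below $1/p$.

The second condition is the local one of [4], and it forces $d>p$. Both conditions are unchanged by rescaling. The *completely fuzzy solution* has all prototypes at 0, and hence all memberships equal to $1/k$.

**Theorem 2.** *Let $Q=P$ be regular.*

*a) The completely fuzzy solution is optimal for every $k$ if and only if $\Phi(v)\le\Phi(0)$ for all $v$.*

*b) If $P$ is spherically symmetric and $d>p$, then $P$ is indivisible, and for every $k$ the completely fuzzy solution is the only fixed point.*

*c) There is a $d_0(m)$ such that every isotropic log-concave $P$ in dimension $d\ge d_0(m)$ is indivisible.*

*d) If $d<p$, the $k$ prototypes of an optimal solution are all distinct. This part needs only a density and a finite second moment.*

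The argument for a) is Lindsay's gradient criterion for mixtures [12], applied to (1). In b) we differentiate along a dilation of the prototypes. The same derivative was used in [13] for overfitted Gaussian mixtures, where its sign comes from Stein's identity.

*Proof of a).* For a probability measure $\mu$, inequality (2) with $V_0=|x|^{-\gamma}$ gives
$$F(\mu)\ge\Phi(0)+(m-1)\int(\Phi(0)-\Phi)\,d\mu , \tag{7}$$
while $F(\delta_0)=\Phi(0)$. This proves sufficiency.

Conversely, put $k-1$ prototypes at 0 and one at $v$. By convexity and monotone convergence, $k(F(\mu)-\Phi(0))$ tends to $(m-1)(\Phi(0)-\Phi(v))$. This proves necessity.

*Proof of b).* We have $\Delta|y|^{-\gamma}=\gamma(p-d)|y|^{-p}<0$. Thus $\Phi$ is a radial $C^2$ function with negative Laplacian, and its radial derivative is negative away from 0. Also $E[XX^T/|X|^2]=I/d$. So $P$ is indivisible.

For the fixed points we prove a stronger statement, needed in Section 6:

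(∗) *If $\mu$ has mass in $(0,1]$ and $G=0$ on its support, then $\mu$ is concentrated at 0.*

Suppose that $\mu$ is not concentrated at 0. Under the inversion $y=x/|x|^2$, the function $|x|^\gamma V_\mu(x)$ becomes
$$\tilde V(y)=\int\big(1-2\langle y,v\rangle+|y|^2|v|^2\big)^{-\gamma/2}d\mu(v).$$
For $v\ne0$ the integrand is a multiple of $|y-v/|v|^2|^{-\gamma}$. Hence $\tilde V$ is superharmonic, and its mean over any sphere about 0 is strictly below $\tilde V(0)$.

By Jensen's inequality $\Psi=\tilde V^{1-m}$ is subharmonic, and its mean $M(\rho)$ over $|y|=\rho$ exceeds $\Psi(0)=M(0+)$ for all $\rho>0$. For a subharmonic function, $\rho^{d-1}M'(\rho)$ is nonnegative and nondecreasing. Therefore $M'>0$ almost everywhere.

Since $\gamma+1<d$, the potential $V_\mu$ has a locally integrable gradient, obtained by differentiating under the integral sign. It is also locally bounded away from zero. The chain rule thus gives, almost everywhere,
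$$W(x)\int|x-v|^{-p}\langle x-v,v\rangle\,d\mu(v)=-\tfrac12|x|^2\,\langle y,\nabla\Psi(y)\rangle .$$
Integrating against the spherical law $P$, we find
$$\int\langle G(v),v\rangle\,d\mu(v)=-\tfrac12\,E\big[\,|X|\,M'(1/|X|)\big]<0 ,$$
which contradicts $G=0$ on the support.

To justify Fubini's theorem here, use $W\le C(1+|x|)^p$ and $|v|\le|x-v|+|x|$. The integrand is then bounded by $C(1+|x|)^{p+1}(1+|x-v|^{1-p})$. By regularity and Hölder's inequality, its expectation is bounded uniformly in $v$.

*Proof of c).* We use three facts, each uniform over isotropic log-concave laws.

- $|X|/\sqrt d\to1$ in probability as $d\to\infty$ [14].
- $P(|X-v|\le\eta\sqrt d)\le\eta^{c\sqrt d}$ for all $v$ and all $\eta$ below an absolute constant [15].
- Each moment of $\langle X,y\rangle$ is bounded uniformly over unit vectors $y$ (Borell's lemma).

So any fixed moment of $|X|/\sqrt d$ or of $\sqrt d/|X-v|$ is bounded, uniformly in $v$, once $d$ is large.

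The Hessian of $\Phi$ is $\gamma E[\omega(p\,ee^T-I)]$, where $\omega=(|X|/|X-v|)^p$. For $|v|\le\delta\sqrt d$ with $\delta\le1$ we have $E\omega\ge c$, while Hölder's inequality gives
$$E[\omega\langle e,y\rangle^2]\le C(1/d+\delta^2).$$
For a small $\delta=\delta(m)$ and large $d$, the Hessian is therefore negative definite on this ball. At $v=0$ this is the eigenvalue condition. Since $\nabla\Phi(0)=\gamma EX=0$, we also get $\Phi(v)<\Phi(0)$ on the rest of the ball.

For $|v|\ge\delta\sqrt d$ we have $|X-v|^2\ge(1+\delta^2/2)|X|^2$ with probability tending to one, uniformly in $v$. The moment bounds then give
$$\Phi(v)/\Phi(0)\le(1+\delta^2/2)^{-\gamma/2}+o(1)<1 .$$

*Proof of d).* This is the computation of [4], applied to one pair. Move two prototypes situated at $v$ to $v\pm\tau y$, where $|y|=1$. The integrand of (1) changes by at most $C_k\tau^2$. For $|x-v|\ge2\tau$ this follows from Taylor's formula and $\omega_v\le k^m$, and for the other $x$ both values are at most $C_k\tau^2$.

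By dominated convergence, $F$ changes by
$$-(2/k)\,\tau^2\langle H(v)y,y\rangle+o(\tau^2).$$
Since $\operatorname{tr}H(v)=(p-d)\int\omega_v\,dP>0$, some direction $y$ lowers $F$. ∎

## 6° Recovering the number of natural clusters

Let $P_1,\dots,P_K$ be indivisible, with associated functions $\Phi_1,\dots,\Phi_K$. Let $P$ be the mixture, with fixed positive weights $\pi_l$, of their translates to centres $z_1,\dots,z_K$ at mutual distances at least $D$. The clusters may differ in weight, scale and shape.

**Theorem 3.** *There are $D_0$ and $c>0$, independent of $k$, $n$ and the centres, with the following property. If $D\ge D_0$, statements a) and b) hold for $Q=P$ and every $k\ge K$. With probability tending to one, they also hold for a sample and all $k\ge K$ satisfying (5).*

*a) Every optimal solution has exactly $K$ distinct prototypes, one within distance 1 of each centre.*

*b) Suppose that the $P_l$ are spherically symmetric. Fix $R,\theta>0$, on which $D_0$ and $c$ may then depend. Start the iteration with all prototypes in $\bigcup_lB(z_l,R)$ and at least $\theta k$ of them in each ball. Then every limit point has the property stated in a).*

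By Theorem 2b), both parts apply to spherical Gaussian clusters whenever $d\ge3$ and $m>d/(d-2)$. For $m=2$ this means $d\ge5$. By Theorem 2d), statement a) fails for the population when $m<d/(d-2)$ and $k>K$, however large the separation.

*Proof.* Let $Q_l$ be the part of $Q$ drawn from cluster $l$, translated by $-z_l$. Put $g(x)=1+\min_l|x-z_l|$. For any $\varepsilon>0$, the following conditions hold for the population. With a suitable $c$, they also hold for a sample with probability tending to one.

- Inequality (4) holds with $\Omega=\mathbb R^d$ and a fixed $A$.
- Each $Q_l$ is within $\varepsilon$ of $\pi_lP_l$ in the bounded Lipschitz metric.
- $\int g^{2p^2}dQ$ is at most a fixed constant.

It suffices to show that, for some $\varepsilon$, these conditions and $D\ge1/\varepsilon$ imply the conclusions. Suppose there is a sequence of counterexamples with $\varepsilon\to0$. We pass to subsequences freely, and $k$ may vary along the sequence.

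**Step 1. Every cluster receives a fixed share of the prototypes.**

In both cases $F(\mu)\le F_0$ for a constant $F_0$. In a), compare with a configuration having at least $k/(2K)$ prototypes at each centre. In b), the bound holds at the start and hence for all iterates and limit points.

Fix $R_0$ with $Q(B(z_l,R_0))\ge\pi_l/2$ for all $l$. Choose $T$ so small that $(\pi_l/4)(2T)^{1-m}>F_0$ for all $l$, and $R_1>R_0$ so large that $(R_1-R_0)^{-\gamma}\le T$.

If $\mu(B(z_l,R_1))$ were small, Lemma 1b) would give $V_\mu\le2T$ on a set of mass at least $\pi_l/4$, contradicting $F\le F_0$. Thus there is a constant $\theta_1>0$ such that
$$\mu(B(z_l,R_1))\ge\theta_1\ \text{ for all }l,\qquad\text{and hence}\qquad W\le Cg^p. \tag{8}$$

**Step 2. In case b), no prototype wanders off.**

We show that, for a large fixed $R'\ge\max(R,2R_0)$, one step of the iteration keeps a prototype $v=v_t\in B(z_l,R')$ in that ball. It is enough to prove
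$$\int(|x-z_l|-R')\,k^mu(t,x)^m\,dQ\le0 .$$

By Lemma 1b), $V_\mu$ is bounded by a constant on a part of $B(z_l,R_0)$ of mass at least $\pi_l/4$. This part contributes at most $-cR'^{\,1-p}$.

The integrand is positive only outside $B(z_l,R')$. There it is at most
$$\omega_v|x-v|=W^{1/p}\omega_v^{1-1/p}\le Cg^p\min(k^m,|x-v|^{-p})^{1-1/p}.$$
By Hölder's inequality and Lemma 1a), the region $g>R'$ contributes at most
$$C\Big(\int_{g>R'}g^{p^2}dQ\Big)^{1/p}\le CR'^{\,-p}.$$
The remaining points are within $R'$ of another centre and contribute at most $CR'^{\,p}(D-2R')^{1-p}$. Choosing first $R'$ and then $D$ large proves the claim.

From now on $\mu$ is the optimum or the limit point. In both cases it is a fixed point.

**Step 3. Passing to the limit near each centre.**

The translate of $\mu$ by $-z_l$ converges vaguely to a measure $\mu_l$ of mass $t_l\ge\theta_1$. If the kernel is replaced by $\max(|x-v|,\delta)^{-\gamma}$, the translated potentials converge locally uniformly. By Lemma 1b), the effect of this replacement is small in $Q$-probability when $\delta$ and $\varepsilon$ are small. Therefore the law of $(y,V_\mu(z_l+y))$ under $Q_l$ converges to that of $(y,V_{\mu_l}(y))$ under $\pi_lP_l$.

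Let $G_l,H_l$ be defined by (3) for $P_l$ and $\mu_l$. If $v$ is a prototype with $v-z_l\to v^*$, we claim that
$$G(v)\to\pi_lG_l(v^*),\qquad H(v)\to\pi_lH_l(v^*). \tag{9}$$
Indeed, $v$ is anchored by (8), so (6) controls the contribution of $B(v,\delta)$. Outside this ball both integrands are at most $C_\delta\,g$, which is uniformly integrable. On the other clusters they tend to zero in probability, because $D\to\infty$.

In particular $G_l(v^*)=0$ for every such $v^*$, and this includes every point in the support of $\mu_l$.

**Step 4. Each $\mu_l$ equals $t_l\delta_0$.**

In case b) this is statement (∗).

In case a), let $t'_l\ge t_l$ be the limiting fraction of prototypes whose nearest centre is $z_l$, with ties broken arbitrarily. Moving every prototype to its nearest centre gives a competitor, so
$$\limsup F(\mu)\le\sum_l\pi_l\,(t_l')^{1-m}\,\Phi_l(0).$$
On the other hand, Fatou's lemma and (7) give
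$$\liminf F(\mu)\ge\sum_l\pi_l\,t_l^{1-m}\Big[\Phi_l(0)+\frac{m-1}{t_l}\int(\Phi_l(0)-\Phi_l)\,d\mu_l\Big].$$
By indivisibility, $\mu_l=t_l\delta_0$ and $t_l=t'_l$. In particular $\sum_lt_l=1$.

**Step 5. Every single prototype approaches a centre.**

Let $v$ be the prototype farthest from the set of centres, and suppose that this distance stays away from zero. Then either $v-z_l\to v^*\ne0$ for some $l$, or $g(v)\to\infty$.

In case b) the second alternative is excluded by Step 2. The first is excluded by (9), because $G_l=t_l^{-m}\nabla\Phi_l/\gamma$ vanishes only at 0.

In case a) with $k$ bounded, both alternatives contradict Step 4. So let $k\to\infty$, and form $\mu'$ by moving $v$ to $z_l$. If $g(v)\to\infty$, take any $l$ and read $\Phi_l(v^*)$ as 0 below. The measure $\mu'$ has the same local limits as $\mu$, and it satisfies (8) with other constants.

By (2), wherever $V_{\mu'}$ is finite,
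$$k\big(V_{\mu'}^{1-m}-V_\mu^{1-m}\big)\le(m-1)V_{\mu'}^{-m}\big(|x-v|^{-\gamma}-|x-z_l|^{-\gamma}\big). \tag{10}$$
Elsewhere the left side is nonpositive. It is also at most $Ckg^2$, and hence at most $Cg^p\min(k,|x-v|^{-\gamma})$. By Hölder's inequality with exponent $m$ and Lemma 1a), its integral over $B(v,\delta)$ is at most $C(\delta^{d-p}+\varepsilon)^{1/m}$.

Outside $B(v,\delta)$, the first term on the right of (10) is at most $C_\delta\,g^p$, so its integral converges as in Step 3. Fatou's lemma applies to the term that is subtracted. Letting $\delta\to0$ afterwards, we obtain
$$\limsup k\big(F(\mu')-F(\mu)\big)\le(m-1)\,\pi_l\,t_l^{-m}\big(\Phi_l(v^*)-\Phi_l(0)\big)<0 .$$
This contradicts optimality.

**Step 6. Prototypes near the same centre are equal.**

Suppose that $v\ne v'$ both approach $z_l$. By (9), $H(v)$ tends to
$$\pi_l\,t_l^{-m}\big(p\,E_{P_l}[XX^T/|X|^2]-I\big),$$
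which is negative definite. But Lemma 2 gives $|H(v)(v'-v)|=o(|v'-v|)$, which is impossible.

Far enough along the sequence there is thus exactly one distinct prototype near each centre, and none elsewhere. This contradicts the choice of the sequence. ∎

## 7° Conclusions

Under the conditions of Theorem 3, the number of natural clusters can be read from a single solution with too many clusters. It is the number of distinct columns in the table of memberships. Whenever $k>K$, some prototype is repeated, and all objects nearest to it lie exactly on the 45° line of the plot introduced in [2]. This cannot be seen in optimal solutions for planar densities, since $p>2$ for every $m$.

Theorem 1 shows the other side of the same mechanism. With $m=2$ and a bounded, compactly supported density in five or more dimensions, the prototypes are confined to three-dimensional pieces whose number does not grow with $k$.

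Three limitations should be noted. The separation $D_0$ is obtained by compactness and is not explicit. The range (5) is not claimed to be the largest possible. Finally, the results concern squared Euclidean distances, and fuzzy methods based on other dissimilarities remain to be treated.

## 8° References

[1] Rousseeuw P.J.: Silhouettes: a graphical aid to the interpretation and validation of cluster analysis; J. Comput. Appl. Math., 20 (1987) pp53-65.

[2] Trauwaert E., Rousseeuw P. and Kaufman L.: Some silhouette-based graphics for clustering interpretation; Belgian Journal of Operations Research, Statistics and Computer Science, 29, n° 3.

[3] Bezdek J.C.: Pattern recognition with fuzzy objective function algorithms; Plenum Press, New York (1981).

[4] Yu J., Cheng Q. and Huang H.: Analysis of the weighting exponent in the FCM; IEEE Trans. Syst. Man Cybern. B, 34 (2004) pp634-639.

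[5] Winkler R., Klawonn F. and Kruse R.: Fuzzy c-means in high dimensional spaces; Int. J. Fuzzy System Applications, 1 (2011) pp1-16.

[6] Schwämmle V. and Jensen O.N.: A simple and fast method to determine the parameters for fuzzy c-means cluster analysis; Bioinformatics, 26 (2010) pp2841-2848.

[7] Costa E. and Thompson J.R.J.: Spectrally tuned bandwidth selection for kernel fuzzy relational clustering; arXiv:2607.03117 (2026).

[8] Rose K., Gurewitz E. and Fox G.C.: Statistical mechanics and phase transitions in clustering; Phys. Rev. Lett., 65 (1990) pp945-948.

[9] Graf S. and Luschgy H.: Foundations of quantization for probability distributions; Springer (2000).

[10] Boucheron S., Bousquet O. and Lugosi G.: Theory of classification: a survey of some recent advances; ESAIM Probab. Stat., 9 (2005) pp323-375.

[11] Balagué D., Carrillo J.A., Laurent T. and Raoul G.: Dimensionality of local minimizers of the interaction energy; Arch. Ration. Mech. Anal., 209 (2013) pp1055-1088.

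[12] Lindsay B.G.: The geometry of mixture likelihoods: a general theory; Ann. Statist., 11 (1983) pp86-94.

[13] Xu W., Fazel M. and Du S.S.: Toward global convergence of gradient EM for over-parameterized Gaussian mixture models; Advances in Neural Information Processing Systems, 37 (2024).

[14] Klartag B.: A central limit theorem for convex sets; Invent. Math., 168 (2007) pp91-131.

[15] Paouris G.: Small ball probability estimates for log-concave measures; Trans. Amer. Math. Soc., 364 (2012) pp287-308.
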